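# Limits of Common Correlated Effects Estimation of Average Partial Effects in Binary Choice Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the rank condition of the common correlated effects (CCE) framework can be relaxed when the target is an average partial effect (APE) in a binary choice panel. Observations are independent given the interactive effects, all regressors and effects are bounded, and the loadings may be arbitrarily weak. The number of periods $T$ is at least of the order of the number of units $N$, and at most polynomial in it. Let $\gamma$ be a known lower bound on the smallest singular value of the average loadings of the regressors, and let $m=\log T/\log\{e+\log T/(N\gamma^2)\}$. In the logit model with $N\gamma^2\le c\log T$, every estimator has worst-case error at least $N^{-1}e^{-C(1+m)}$. Conversely, given the number of factors and the bounds, we construct an estimator that is centered and asymptotically normal up to a remainder of order $N^{-1}e^{-cm}$. For logit and probit with $T\asymp N$, uniform $\sqrt{NT}$-normal inference on the APE is possible if and only if $\gamma\ge N^{-1/2-o(1)}$. The coefficients are strictly easier, since $\gamma\gg N^{-3/4}$ suffices for them.

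## 1 Introduction

There are two main ways to estimate nonlinear panel data models with interactive fixed effects. The first follows Bai (2009) and estimates coefficients, factors and loadings jointly. Its distribution theory, due to Chen, Fernández-Val and Weidner (2021), requires strong loadings in the outcome equation; see Xu, Miao, Dhaene and Beyhum (2026) for bootstrap inference. The second follows Pesaran (2006) and recovers the factors from cross-sectional averages of the regressors.

Chen and Zhang (2023) develop the second approach for homogeneous coefficients. When $T\asymp N$, their bias-corrected estimators of the coefficients and of the APE are both centered and normal at rate $\sqrt{NT}$. They need no strength condition on the outcome loadings. Its place is taken by the rank condition: the average loading matrix $\bar\Gamma$ of the regressors converges to a matrix of full column rank.

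This paper asks how small $\bar\Gamma$ can be before their conclusion for the APE becomes unattainable by any method. We assume that the observations are independent given the effects, and that regressors and effects are bounded. Write $\gamma$ for a known lower bound on the smallest singular value of $\bar\Gamma$. Table 1 summarizes the answer.

**Table 1: Estimation of the APE in the logit model**

| Rank condition | Centered $\sqrt{NT}$-normal inference, $T\asymp N$ | Best error, $T=N^a$ with $a>1$ |
|---|---|---|
| $\gamma\le N^{-1/2-\epsilon}$ | impossible | exactly of order $N^{-1}$ |
| $N^{-1/2-o(1)}\le\gamma=o(\sqrt{\log N/N})$ | possible | $N^{-1-o(1)}$ |
| $\gamma\ge\sqrt{\log N/N}$ | possible | $O_P((NT)^{-1/2})$ if $a$ is close to 1 |

Thus the fixed $\gamma$ of Chen and Zhang can be replaced by $N^{-1/2-o(1)}$, and by nothing smaller. The permitted range includes designs with $N\gamma^2\to0$, in which the averages are asymptotically uncorrelated with the factors.

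The coefficients behave differently. At $\gamma=N^{-5/8}$ and $T=N^{1.04}$, they have a centered $\sqrt{NT}$-normal estimator, while the APE cannot be estimated faster than $1/N$.

The reason is that a factor may matter for the outcomes of only a few units. An estimator of the coefficients can discard those units. An estimator of the APE cannot, because each unit has weight $1/N$, which is at least of order $(NT)^{-1/2}$. The contribution of such a unit depends on the whole empirical distribution of the factor, and the averages reveal only about $m$ of its moments.

Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study rates and confidence intervals under arbitrarily weak factors, for coefficients in linear models. Fan and Liao (2022) and Bai and Ng (2023) allow weak factors that can still be estimated consistently. We are not aware of an earlier lower bound for the APE in the CCE model. Nor do we know of a centered normal estimator of the APE that covers factors which cannot be estimated consistently.

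Several of our tools are borrowed.

- Moment matching and polynomial approximation come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).
- Related approximation problems govern average effects in short panels. See Chernozhukov, Fernández-Val, Hahn and Newey (2013), Davezies, D'Haultfœuille and Laage (2021), and Beyhum, Dhaene, Pakel and Weidner (2026).
- Removing second-order bias with separate subsamples follows Newey and Robins (2018) and Bonhomme, Jochmans and Weidner (2024).
- We delete own products as in jackknife instrumental variables (Angrist, Imbens and Krueger, 1999), and use a corrected criterion in the sense of Nakamura (1990).

Section 2 presents the model and the estimators. Section 3 states the results and Section 4 concludes. All proofs are in the appendix.

## 2 The Model and the Estimators

### 2.1 The Model

Let $y_{it}\in\{0,1\}$ and $x_{it}\in\mathbb R^k$ satisfy
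$$
P(y_{it}=1\mid x_{it})=G(\beta_0'x_{it}+\lambda_i'f_t),\qquad x_{it}=\Gamma_if_t+e_{it},\qquad \mathbb E e_{it}=0 .
$$
The factors $f_t\in\mathbb R^r$ and the loadings are non-random, and $1\le r\le k$. Let $\Theta_i$ be the $(k+1)\times r$ matrix that stacks $\Gamma_i$ on $\lambda_i'$, and let $\Theta$ stack the $\Theta_i$. Put $\bar\Gamma=N^{-1}\sum_i\Gamma_i$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

Fix $x^{(0)}\ne x^{(1)}$. The APE of Chen and Zhang (2023) is
$$
\bar\delta_0=\frac1{NT}\sum_{i,t}\delta(\beta_0,\lambda_i'f_t),\qquad \delta(\beta,c)=G(\beta'x^{(1)}+c)-G(\beta'x^{(0)}+c).
$$
Superscripts on $\delta$ denote partial derivatives. Fix a constant $M\ge\max\{\|x^{(0)}\|,\|x^{(1)}\|,4k\}$.

**Assumption 1.** $G$ is a real-analytic distribution function with $G'>0$, such as the logit or probit link. Moreover, $N\to\infty$ and $N/M\le T\le N^M$.

**Assumption 2.**

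1. The pairs $(y_{it},x_{it})$ are independent across $i$ and $t$.
2. $\|x_{it}\|$, $\|\beta_0\|$, $\|\Theta_i\|$ and $\|f_t\|$ are at most $M$.
3. $T^{-1}\sum_tf_tf_t'\succeq I/M$ and $\Delta:=(NT)^{-1}\sum_{i,t}\mathrm{Var}(x_{it})\succeq I/M$.
4. $\sigma_{\min}(\bar\Gamma)\ge\gamma$, where $\gamma\ge0$ may depend on $N$.

Let $\mathcal P(\gamma)$ be the class of models satisfying Assumption 2. Define
$$
\mu=\sqrt N\gamma,\qquad m=\frac{\log T}{\log(e+\mu^{-2}\log T)},
$$
with $m=0$ if $\gamma=0$. Unless stated otherwise, constants $c,C>0$ depend only on $G,M,k,r,x^{(0)},x^{(1)}$. Stochastic orders hold along every sequence of models in $\mathcal P(\gamma)$, and are therefore uniform. The estimators treat $r$, $M$ and $\gamma$ as known.

### 2.2 The Estimator of the Coefficients

Give each unit and each period an independent uniform label in $\{0,1,2,3\}$. This yields groups of units $\mathcal N_0,\dots,\mathcal N_3$ and of periods $\mathcal T_0,\dots,\mathcal T_3$. We describe one *round*, whose main block is $\mathcal N_3\times\mathcal T_3$. Shifting the two sets of labels cyclically gives 16 rounds, whose main blocks partition the panel.

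Let $K\ge1$ be a tuning parameter. Write $[s]_b$ for coordinatewise truncation of $s$ to $[-b,b]$. If a required inverse or square root does not exist, set the estimator to zero.

**Step 1 (pilot fit).** Let $\Psi'=G$. For a vector $(a',c)'\in\mathbb R^{k+1}$ define
$$
l_{it}\big(\beta,(a',c)'\big)=\tfrac12\|x_{it}-a\|^2+\Psi(\beta'x_{it}+c)-y_{it}(\beta'x_{it}+c).
$$
Minimize $\sum_{i\le N}\sum_{t\in\mathcal T_0}l_{it}(\beta,\Theta_if_t)$ subject to $\|\beta\|,\|\Theta_i\|,\|f_t\|\le M$. Call the resulting coefficients and loadings $\beta^o$ and $\hat\Theta$. For $t\notin\mathcal T_0$, let $\hat f_t$ minimize $\sum_{i\in\mathcal N_0}l_{it}(\beta^o,\hat\Theta_if)$ over $\|f\|\le3M^3$. Write
$$
(\hat a_{it}',\hat c_{it})'=\hat\Theta_i\hat f_t,\qquad \hat e_{it}=x_{it}-\hat a_{it},\qquad u_{it}(\beta)=\frac{y_{it}-G(\beta'x_{it}+\hat c_{it})}{G'(\beta'x_{it}+\hat c_{it})}.
$$
Let $\tilde\beta$ be the projection on $\{\|\beta\|\le M\}$ of $\beta^o+(\sum\hat e_{it}x_{it}')^{-1}\sum\hat e_{it}u_{it}(\beta^o)$, with sums over $\mathcal N_1\times\mathcal T_2$. Finally, put
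$$
u_{it}=u_{it}(\tilde\beta),\quad v_{it}=(\hat e_{it}',u_{it})',\quad w_{it}=v_{it}+\hat\Theta_i\hat f_t,\quad \kappa_{it}=\frac{G''}{2G'}(\tilde\beta'x_{it}+\hat c_{it}).
$$

**Step 2 (two estimates of the pilot error).** The pilot error is $R_{it}=\Theta_if_t-\hat\Theta_i\hat f_t$. Denote its first $k$ coordinates by $R^x_{it}$ and its last by $R^c_{it}$.

For $j=1,2$, let $\Omega_j=(K^2I+\sum_{i\in\mathcal N_j}\hat\Theta_i'\hat\Theta_i)^{1/2}$. For $t\in\mathcal T_j\cup\mathcal T_3$, combine an equally weighted and a loading-weighted cross-sectional sum:
$$
z_t^j=\begin{pmatrix}N^{-1/4}K^{-1/2}\big(\sum_{i\le N}\hat a_{it}+4\sum_{i\in\mathcal N_j}\hat e_{it}\big)\\[2pt] K^{1/2}\Omega_j^{-1}\sum_{i\in\mathcal N_j}\hat\Theta_i'w_{it}\end{pmatrix},\qquad
\omega_i=\begin{pmatrix}4N^{-1/4}K^{-1/2}(I_k,0)\\ K^{1/2}\Omega_j^{-1}\hat\Theta_i'\end{pmatrix}.
$$
Here $\omega_i$, for $i\in\mathcal N_j$, is the coefficient of $v_{it}$ in $z^j_t$. Set
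$$
\hat S_j=I+\frac1T\sum_{s\in\mathcal T_j}\Big(z^j_sz_s^{j\prime}-\sum_{i\in\mathcal N_j}\omega_iv_{is}v_{is}'\omega_i'\Big).
$$
On the main block, define
$$
\hat L_i^j=\frac1T\sum_{s\in\mathcal T_j}w_{is}z_s^{j\prime}\hat S_j^{-1},\qquad \hat R^j_{it}=\hat L^j_iz^j_t-\hat\Theta_i\hat f_t .
$$

**Step 3 (corrected scores).** For $i\in\mathcal N_3$ let
$$
\psi_i=\sum_{t\in\mathcal T_3}\big(\hat e_{it}u_{it}-\hat R^{1,x}_{it}\hat R^{2,c}_{it}-\hat e_{it}\kappa_{it}\hat R^{1,c}_{it}\hat R^{2,c}_{it}\big),\qquad J_i=\sum_{t\in\mathcal T_3}\hat e_{it}x_{it}'.
$$
Let $\sum^*$ denote summation over the rounds and over $i\in\mathcal N_3$. The estimator is
$$
\hat\beta=\Big({\sum}^*J_i\Big)^{-1}{\sum}^*\big(J_i\tilde\beta+[\psi_i]_{T/K}\big).
$$

### 2.3 The Estimator of the Average Partial Effect

The contribution of unit $i$ to the main block is $A_i=\sum_{t\in\mathcal T_3}\delta(\beta_0,\lambda_i'f_t)$. Let $\delta^c_{it}$ and $\delta^{cc}_{it}$ be the derivatives of $\delta$ at $(\tilde\beta,\hat c_{it})$. A second-order corrected estimate of $A_i$ is
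$$
\chi_i=\sum_{t\in\mathcal T_3}\Big(\delta(\hat\beta,\hat c_{it})+\delta^c_{it}\{u_{it}-x_{it}'(\hat\beta-\tilde\beta)\}+(\tfrac12\delta^{cc}_{it}-\delta^c_{it}\kappa_{it})\hat R^{1,c}_{it}\hat R^{2,c}_{it}\Big).
$$
This can fail for the few units whose pilot error is large. We therefore pull it toward an *anchor* $\check A_i$, which is less precise but valid for every unit.

Split $\mathcal N_1$ by independent uniform labels into $n\ge2$ groups $\mathcal N_1^1,\dots,\mathcal N_1^n$. Put
$$
\check x_t^l=\frac1N\Big(\sum_{i\le N}\hat a_{it}+4n\sum_{i\in\mathcal N_1^l}\hat e_{it}\Big),\qquad
D=\Big(\gamma^2I+\frac1{2T}\sum_{s\in\mathcal T_1}(\check x^1_s\check x_s^{2\prime}+\check x^2_s\check x_s^{1\prime})\Big)^{-1/2}.
$$
For a polynomial $P(z)=\sum_{j\le n}p_jz^j$ and $\alpha\in\mathbb R^k$, write
$$
P_t(z,\alpha)=\sum_{j\le n}p_j\prod_{l=1}^j(z+\alpha'D\check x^l_t).
$$
Let $\Psi_n$ and $G_n$ be the best uniform approximations of degree at most $n$ to $\Psi$ and $G$ on $[-10M^4,10M^4]$. Define
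$$
\hat\alpha_i\in\arg\min_{\|\alpha\|\le2M^2}\hat Q_i(\alpha),\qquad \hat Q_i(\alpha)=\frac1T\sum_{t\in\mathcal T_3}\big\{\Psi_{n,t}(\tilde\beta'x_{it},\alpha)-y_{it}\alpha'D\check x^1_t\big\},
$$
$$
\check A_i=\sum_{t\in\mathcal T_3}\big\{G_{n,t}(\tilde\beta'x^{(1)},\hat\alpha_i)-G_{n,t}(\tilde\beta'x^{(0)},\hat\alpha_i)\big\}.
$$
The estimator is
$$
\hat\delta=\frac1{NT}{\sum}^*\big(\check A_i+[\chi_i-\check A_i]_{\theta T}\big).
$$

The tuning uses constants $m_0,c_1,c_2,C_2$ fixed in Lemma 7. If $m>m_0$, take $K=N^{1/16}$, $n=\lfloor c_1m\rfloor$ and $\theta=C_2e^{-c_2m}$. If $m\le m_0$, set $\hat R^1=\hat R^2=0$ and omit both truncations, so that no anchor is needed.

## 3 Asymptotic Results

### 3.1 A Lower Bound for the APE

**Theorem 1.** *Let Assumption 1 hold with $G$ logistic. There are $c,C>0$ such that, if $N\gamma^2\le c\log T$, then*
$$
\liminf_{N\to\infty}\ \inf_{\tilde\delta}\ \sup_{P\in\mathcal P(\gamma)}P\Big(|\tilde\delta-\bar\delta_0|\ge N^{-1}e^{-C(1+m)}\Big)\ge\frac12 .
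$$
*The infimum is over all estimators, including randomized ones. If $m$ is bounded, the same holds for probit, with $C$ depending also on the bound.*

The bound carries over to every larger class, such as one that allows serial dependence or unbounded regressors.

**Remark 1.** In the least favorable designs, one unit has a nonzero outcome loading. Its partial effect is evaluated at a regressor value that it never takes. Chen and Zhang (2023) permit both features, since they neither require $N^{-1}\sum_i\lambda_i\lambda_i'$ to have a nonsingular limit nor restrict $x^{(0)}$ and $x^{(1)}$.

### 3.2 Asymptotic Distributions of the Estimators

Let $\varepsilon_{it}=(y_{it}-G)/G'$, evaluated at the true index. Let $\delta^c_{0,it}$ and $\delta^\beta_{0,it}$ be the derivatives of $\delta$ at $(\beta_0,\lambda_i'f_t)$. Define
$$
d=\frac1{NT}\sum_{i,t}(\delta^\beta_{0,it}-\delta^c_{0,it}\Gamma_if_t),\qquad \zeta_{it}=(\delta^c_{0,it}+d'\Delta^{-1}e_{it})\varepsilon_{it},\qquad \sigma^2=\frac1{NT}\sum_{i,t}\mathbb E\zeta_{it}^2 .
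$$

**Theorem 2.** *Under Assumptions 1 and 2, there is $c>0$ such that, for every sequence $\gamma\ge0$,*
$$
\hat\delta-\bar\delta_0=\frac1{NT}\sum_{i,t}\zeta_{it}+O_P\big(N^{-1}e^{-cm}\big).
$$
*The $\zeta_{it}$ are independent, bounded and centered. The variance $\sigma^2$ is bounded away from zero and can be estimated consistently.*

**Theorem 3.** *Let Assumptions 1 and 2 hold. Construct $\hat\beta$ as in Section 2.2, with $K\to\infty$, $K\le N^{1/16}$ and $K^2\le N^{3/4}\gamma$. Then*
$$
\hat\beta-\beta_0=\frac1{NT}\sum_{i,t}\Delta^{-1}e_{it}\varepsilon_{it}+O_P\big(N^{-1}K^{-1/3}\big).
$$

When $T\asymp N$, Theorem 3 gives a centered normal limit whenever $N^{3/4}\gamma\to\infty$. With $\gamma=N^{-5/8}$ and $K=N^{1/16}$, it does so whenever $T=o(N^{25/24})$. This covers the example in the introduction.

### 3.3 Thresholds for the Rank Condition

Say that *standard inference* on the APE is possible if there are statistics $\tilde\delta,\tilde s$ and a constant $C$ such that, along every sequence in $\mathcal P(\gamma)$,
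$$
(\tilde\delta-\bar\delta_0)/\tilde s\overset d\to\mathcal N(0,1)\qquad\text{and}\qquad P(0<\sqrt{NT}\,\tilde s\le C)\to1 .
$$
This is the type of conclusion in Theorems 3 and 4 of Chen and Zhang (2023).

**Corollary 1.** *Let Assumption 1 hold, with $T\asymp N$ and the logit or probit link. Standard inference on the APE is possible if and only if $\liminf\log\gamma/\log N\ge-1/2$.*

**Corollary 2.** *Let $G$ be logistic and $T=\lfloor N^a\rfloor$, with $1<a\le M$. Over $\mathcal P(\gamma)$:*

1. *If $\gamma\le N^{-1/2-\epsilon}$ for some $\epsilon>0$, the minimax rate for the APE is $1/N$.*
2. *If $N\gamma^2=o(\log N)$, the minimax rate is $N^{-1-o(1)}$.*
3. *There is $c_a>0$ such that no estimator is uniformly $\sqrt{NT}$-consistent if $N\gamma^2\le c_a\log N$.*
4. *There is $a_0>1$ such that standard inference is possible if $a<a_0$ and $N\gamma^2\ge\log N$.*

**Remark 2.** The estimators are meant to establish what is attainable. Unlike those of Chen and Zhang, they need independence over time, bounded regressors and a nonconvex pilot fit. We do not claim that their variances are efficient, or that the exponent $3/4$ in Theorem 3 is optimal. The constants in the exponents of Theorems 1 and 2 need not agree.

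## 4 Conclusion

In logit and probit panels with independent, bounded data and $T\asymp N$, standard inference on the APE survives until the average loadings fall to $N^{-1/2-o(1)}$. Below that level no bias correction can restore it, although the coefficients remain tractable whenever $\gamma\gg N^{-3/4}$. In polynomially longer logit panels, the same obstruction lowers the rate of convergence. Extending the upper bounds to serially dependent data remains open.

## Appendix A: Proofs of the Main Results

We abbreviate "with probability approaching one" as w.p.a.1.

### A.1 Proof of Theorem 1

Let $\beta_0$ be the unit vector of a coordinate in which $x^{(0)}$ and $x^{(1)}$ differ. Put $a_\iota=\beta_0'x^{(\iota)}$ and write $\delta(z)=G(z+a_1)-G(z+a_0)$. Choose $s\in\{1,2\}$ with $s\neq|a_1|$.

**Lemma 1.** *For every $n\ge1$ there are probability measures $\pi_0,\pi_1$ on $[1,3]$ that give the same integrals to*
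$$
z^j,\qquad z^jG(z+s),\qquad z^jG(z-s)\qquad(0\le j<n),\tag{A.1}
$$
*and satisfy $g_n:=\int\delta\,d(\pi_1-\pi_0)>0$. This holds for logit and probit. For logit one can take $g_n\ge e^{-Cn}$.*

*Proof.* It suffices to find a signed measure $\nu$ on $[1,3]$ that annihilates (A.1) but not $\delta$. Its positive and negative parts have equal mass. Normalizing and ordering them gives $g_n=2|\int\delta\,d\nu|/\|\nu\|_1$, where $\|\nu\|_1$ is the total mass of $|\nu|$.

*Probit.* Suppose $\delta$ lies in the span of (A.1) on $[1,3]$. Differentiate $n$ times and divide by the normal density. This gives a linear relation with polynomial coefficients among $e^{-a_1z}$, $e^{-a_0z}$ and $e^{\pm sz}$. The coefficient of $e^{-a_1z}$ is nonzero, which is impossible because $a_1\notin\{a_0,\pm s\}$. Hence $\nu$ exists by linear duality.

*Logit.* Let $\ell=\min\{1,|a_1-a_0|/2\}$ and $h=\ell/(3n)$. Define $E$, the numbers $b_l$ and $\phi$ by
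$$
E(z)=(1+e^{z+s})(1+e^{z-s}),\qquad \sum_{l=0}^{3n}b_lw^l=\prod_{q=0}^2(w-e^{qh})^n,\qquad \phi(z)=\sum_{l=0}^{3n}b_l\,(E\delta)(z+lh).
$$
For $z_0\in[1,2]$, let $\nu$ put mass $b_lE(z_0+lh)$ at $z_0+lh$.

Multiplying a function in (A.1) by $E$ gives a combination of $z^je^{qz}$ with $j<n$ and $q\in\{0,1,2\}$. Since $e^{qh}$ is an $n$-fold root of $\sum_lb_lw^l$, the measure $\nu$ annihilates (A.1). Also $\|\nu\|_1\le C^n$ and $\int\delta\,d\nu=\phi(z_0)$. It remains to show that $\max_{[1,2]}|\phi|\ge e^{-Cn}$.

Let $z_*=\mathrm i\pi-a_1-\ell$. Fix an open rectangle $\mathcal D\subset\{-1<\operatorname{Im}z<2\pi\}$ that contains $[1,2]$ and $z_*$. In this strip $\delta$ has only the simple poles $\mathrm i\pi-a_0$ and $\mathrm i\pi-a_1$. Therefore
$$
\Upsilon(z)=\phi(z)\prod_{l=0}^{3n}(z+lh+a_1-\mathrm i\pi)(z+lh+a_0-\mathrm i\pi)
$$
is analytic and bounded by $C^n$ on $\mathcal D$.

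Only the term $l=3n$ of $\phi$ is singular at $z_*$. Its residue is $E(\mathrm i\pi-a_1)$, which is nonzero because $s\ne|a_1|$. Thus
$$
|\Upsilon(z_*)|\ge c\,(3n)!\,h^{3n}\ell^{3n+1}\ge e^{-Cn}.
$$

Apply the two-constants theorem (Ransford, 1995, Section 4.3) on $\mathcal D\setminus[1,2]$. It gives
$$
|\Upsilon(z_*)|\le\big(\max_{[1,2]}|\Upsilon|\big)^{\varpi}\big(\sup_{\mathcal D}|\Upsilon|\big)^{1-\varpi},
$$
where $\varpi\in(0,1)$ is the harmonic measure of $[1,2]$ at $z_*$ and does not depend on $n$. Hence $\max_{[1,2]}|\Upsilon|\ge e^{-Cn}$. Since $|\Upsilon|\le C^n|\phi|$ on $[1,2]$, the claim follows. ∎

**Proof of Theorem 1.**

*Step 1: two priors.* Take $\lambda_1=(1,0,\dots,0)'$ and $\Gamma_1=0$. For $i\ge2$, take $\lambda_i=0$ and $\Gamma_i=2\gamma(I_r,0)'$. Let the coordinates of $x_{it}$ be independent, with values $\pm s$ and mean vector $\Gamma_if_t$. This is possible for large $N$ because $\gamma\to0$.

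Under prior $\iota\in\{0,1\}$, draw the $f_t$ independently. The first coordinate has law $\pi_\iota$, and the others are independent random signs. The resulting model lies in $\mathcal P(\gamma)$ w.p.a.1.

*Step 2: the priors are indistinguishable.* Fix $t$, condition on the other coordinates of $f_t$, and write $z$ for the first. Let $\varsigma_i=x_{it,1}/s$. The likelihood of period $t$ depends on $z$ only through $P(y_{1t}\mid x_{1t})$ and
$$
\prod_{i\ge2}(1+2\gamma z\varsigma_i/s)=\sum_j(2\gamma z/s)^jE_j(\varsigma),
$$
where $E_j$ is the $j$th elementary symmetric polynomial.

Under uniform signs, $\mathbb E|E_j|\le\binom Nj^{1/2}$. By Lemma 1, the terms with $j<n$ agree under the two priors. So the total variation distance between the two laws of the whole panel is at most
$$
CT\sum_{j\ge n}\frac{(6\mu)^j}{\sqrt{j!}}\le CT\sum_{j\ge n}\Big(\frac{36e\mu^2}{n}\Big)^{j/2}.
$$

Take $n=\lceil C_0(1+m)\rceil$. If $\mu=0$, the bound is zero. Otherwise put $u=\mu^{-2}\log T\ge1$. Then
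$$
n/\mu^2\ge C_0u/\log(e+u)\ge36e\sqrt{e+u}
$$
for a large absolute constant $C_0\ge8$. The distance is therefore at most $CT(e+u)^{-n/4}\le C/T$.

*Step 3: the APEs are separated.* Under prior $\iota$,
$$
\bar\delta_0=\delta_\iota+O_P(N^{-1}T^{-1/2}),\qquad \delta_\iota=\frac{N-1}N\delta(0)+\frac1N\int\delta\,d\pi_\iota,\qquad \delta_1-\delta_0=\frac{g_n}N.\tag{A.2}
$$
If $\mu^2\le c\log T$, then $m\le\log T/\log(1/c)$. For small $c$, this gives $g_n\ge e^{-Cn}\gg T^{-1/2}$ in the logit case. If $m$ is bounded, $n$ takes finitely many values, so $g_n$ is bounded away from zero for either link.

Comparing $\tilde\delta$ with $(\delta_0+\delta_1)/2$ defines a test between the priors. By Step 2, its error probabilities sum to at least $1-o(1)$. So under one of the priors, $|\tilde\delta-\bar\delta_0|\ge g_n/(3N)$ with probability at least $1/2-o(1)$. ∎

### A.2 Proofs of Theorems 2 and 3

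It suffices to analyze one round. Write $X\lesssim Y$ if $X\le O_P(1)\,Y$, with a factor that does not depend on $i$ or $t$.

Let $\mathcal F$ be generated by all labels and by the data used in Step 1. These data are the periods in $\mathcal T_0$, the units in $\mathcal N_0$ and the block $\mathcal N_1\times\mathcal T_2$. Given $\mathcal F$, the other cells are independent and keep their original laws. Write $\hat\Theta_{\mathcal N_j}$ for the stack of the $\hat\Theta_i$ with $i\in\mathcal N_j$.

If $1_i$ are independent Bernoulli($p$) variables, independent of the matrices $X_i$, then
$$
\mathbb E\Big[\big\|\sum_i(1_i/p-1)X_i\big\|^2\,\Big|\,X\Big]\le p^{-1}\sum_i\|X_i\|^2 .\tag{A.3}
$$

**Lemma 2.** *W.p.a.1, for all $j,j'$,*
$$
\frac1T\sum_{t\in\mathcal T_j}f_tf_t'\succeq \frac{I}{9M},\qquad \frac1{NT}\sum_{\mathcal N_j\times\mathcal T_{j'}}\mathrm{Var}(x_{it})\succeq \frac I{32M}.
$$
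*Moreover, $\hat\Theta'\hat\Theta\preceq O_P(1)(\hat\Theta_{\mathcal N_j}'\hat\Theta_{\mathcal N_j}+I)$.*

*Proof.* The first two claims follow from (A.3), applied to periods and then to units.

For the third, note that $\hat\Theta$ is independent of the unit labels. For $b>0$, put $W=(\hat\Theta'\hat\Theta+bI)^{-1/2}$ and $X_i=W\hat\Theta_i'\hat\Theta_iW$. Then $\operatorname{tr}X_i\le M^2/b$ and $\sum_i\operatorname{tr}X_i\le r$, so $\sum_i\|X_i\|^2\le rM^2/b$.

By (A.3), with probability at least $1-16rM^2/b$,
$$
\big\|W\big(4\hat\Theta_{\mathcal N_j}'\hat\Theta_{\mathcal N_j}-\hat\Theta'\hat\Theta\big)W\big\|\le\tfrac12 .
$$
On this event, $\hat\Theta'\hat\Theta\preceq8\hat\Theta_{\mathcal N_j}'\hat\Theta_{\mathcal N_j}+bI$. ∎

**Lemma 3.**

1. *$\Theta=\hat\Theta H+\tilde\Theta$ for matrices with $\|H\|+\|\tilde\Theta\|\lesssim1$.*
2. *For $t\notin\mathcal T_0$, $R_{it}=B_i\varphi_t$. The $B_i$ are independent of the unit labels, and*
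$$
\sum_i\|B_i\|^2\lesssim1,\qquad \sum_t\|\varphi_t\|^4\lesssim T,\qquad \max_t\|\varphi_t\|\lesssim\sqrt{\log T}.
$$
3. *$\|\tilde\beta-\beta_0\|\lesssim1/N$.*

*Proof. Part 1.* On the periods $\mathcal T_0$, let $U_x$, $U_c$ and $U_z$ be the arrays of errors in the fitted values of $\Gamma_if_t$, of $\lambda_i'f_t$ and of the full index. Put $b=\beta^o-\beta_0$. The matrix $U_c$ and each coordinate matrix of $U_x$ have rank at most $2r$.

A matrix of size at most $N\times T$ with independent, centered, uniformly bounded entries has operator norm $O_P(\sqrt N+\sqrt T)$ (Latała, 2005). Since $\Psi$ is strongly convex on bounded sets, comparing the criterion with its value at the truth gives
$$
\|U_x\|^2+\|U_z\|^2\lesssim\sqrt T\,(\|U_x\|+\|U_c\|)+\sqrt{NT}\,\|b\| .
$$

The matrix $U_z$ differs from $(b'e_{it})$ by a matrix of rank at most $3r$. By Lemma 2 and the law of large numbers, w.p.a.1,
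$$
\|U_z\|\ge\|(b'e_{it})\|-\sqrt{3r}\,\|(b'e_{it})\|_{\rm op}\ge c\sqrt{NT}\,\|b\| .
$$
Also $\|U_c\|\le\|U_z\|+M\sqrt{NT}\|b\|$. Together these give $\|U_x\|+\|U_c\|\lesssim\sqrt T$ and $\|b\|\lesssim N^{-1/2}$.

Let $F$ and $\hat F$ be the true and fitted factor matrices on $\mathcal T_0$. Take $H=\hat F'F(F'F)^{-1}$. Then $\tilde\Theta=(\Theta F'-\hat\Theta\hat F')F(F'F)^{-1}$ has norm $O_P(1)$. By Lemma 2, $\|H\|_{\rm op}\le3M^{3/2}$ w.p.a.1.

*Part 2.* By the last bound, $Hf_t$ is feasible in the problem defining $\hat f_t$. Strong convexity gives
$$
\|\hat\Theta_{\mathcal N_0}(\hat f_t-Hf_t)\|\le C\big(\|\Pi\epsilon_t\|+\|\tilde\Theta\|+\sqrt N\|b\|\big).
$$
Here $\epsilon_t$ stacks the centered errors $(e_{it}',\,y_{it}-\mathbb E[y_{it}\mid x_{it}])'$ over $\mathcal N_0$, and $\Pi$ projects on the columns of $\hat\Theta_{\mathcal N_0}$. Given the labels and $\hat\Theta$, Hoeffding's inequality shows that $\|\Pi\epsilon_t\|$ is sub-Gaussian with a bounded constant.

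Put $V=(\hat\Theta'\hat\Theta+I)^{1/2}$, $B_i=(\tilde\Theta_i,\hat\Theta_iV^{-1})$ and $\varphi_t=(f_t',(Hf_t-\hat f_t)'V)'$. The claims follow from the last part of Lemma 2. In particular, $\sum_{i,t}\|R_{it}\|^2\lesssim T$.

*Part 3.* On $\mathcal N_1\times\mathcal T_2$, expand $G$ and use $\hat e_{it}=e_{it}+R^x_{it}$. Then $\hat e_{it}u_{it}(\beta^o)$ equals $-\hat e_{it}x_{it}'b$, plus a bounded conditionally centered term, plus $O(\|R_{it}\|^2+\|b\|^2)$. The last two terms sum to $O_P(\sqrt{NT}+T)=O_P(T)$. By Lemma 2, the inverse of $\sum\hat e_{it}x_{it}'$ is $O_P(1/(NT))$. ∎

Let $\hat\varepsilon_{it}=(y_{it}-\mathbb E[y_{it}\mid x_{it}])/G'(\tilde\beta'x_{it}+\hat c_{it})$. Taylor's theorem and Lemma 3 give
$$
u_{it}=\hat\varepsilon_{it}+x_{it}'(\beta_0-\tilde\beta)+R^c_{it}+\kappa_{it}(R^c_{it})^2+\mathrm{rem}_{it},\qquad |\mathrm{rem}_{it}|\lesssim\|R_{it}\|^3+\frac{\|R_{it}\|}N+\frac1{N^2}.\tag{A.4}
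$$
Also $|\hat\varepsilon_{it}-\varepsilon_{it}|\lesssim\|R_{it}\|+1/N$. For cells not used in Step 1,
$$
\mathbb E[w_{it}\mid\mathcal F]=\Theta_if_t+q_{it},\qquad \|q_{it}\|\lesssim\|R_{it}\|^2+1/N .\tag{A.5}
$$

In Lemmas 4–6, $K$ satisfies the conditions of Theorem 3. Fix $j\in\{1,2\}$ and suppress it where possible. Write
$$
g_t=\mathbb E[z_t\mid\mathcal F],\quad \xi_t=z_t-g_t,\quad S=I+\frac1T\sum_{s\in\mathcal T_j}g_sg_s',\quad \tilde g_t=S^{-1/2}g_t,\quad \tau^2=\frac{\sqrt N}K .
$$
We have $\max_i\|\omega_i\|^2\le C/K$ and $\sum_i\|\omega_i\|^2\le C\tau^2$. Since the $v_{it}$ are bounded, $\mathbb E[\|\xi_t\|^4\mid\mathcal F]\le C\tau^4$.

**Lemma 4.**

1. *There are $\mathcal F$-measurable $L_i$ and $p_t$ with $\Theta_if_t=L_i(g_t-p_t)$, $\sum_i\|L_i\|^2\lesssim1/K$ and $\sum_t\|p_t\|^2\lesssim T/K$.*
2. *$\sum_{t\in\mathcal T_3}\|\tilde g_t\|^2\lesssim T$.*
3. *$\|S^{1/2}\hat S^{-1}S^{1/2}\|\lesssim1$ and $\|(T^{-1}\sum_{s\in\mathcal T_j}g_sz_s'-\hat S)S^{-1/2}\|\lesssim1$.*

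*Proof. Part 1.* By (A.5), $g_t=Zf_t+p_t$, where
$$
Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix}=\begin{pmatrix}N^{3/4}K^{-1/2}\bar\Gamma\\K^{1/2}\Omega^{-1}\sum_{i\in\mathcal N_j}\hat\Theta_i'\Theta_i\end{pmatrix},\qquad
p_t=\begin{pmatrix}N^{-1/4}K^{-1/2}\sum_i(4\cdot1\{i\in\mathcal N_j\}-1)R^x_{it}\\K^{1/2}\Omega^{-1}\sum_{i\in\mathcal N_j}\hat\Theta_i'q_{it}\end{pmatrix}.
$$
For the first block of $p_t$, apply (A.3) to the $B_i$. For the second, use (A.5) with $\|\Omega^{-1}\hat\Theta_i'\|\le M/K$ and $\sum_{i\in\mathcal N_j}\|\Omega^{-1}\hat\Theta_i'\|\le\sqrt{rN}$. This gives $\|p_t\|\lesssim K^{-1/2}(1+\|\varphi_t\|^2)$, and hence the bound on $\sum_t\|p_t\|^2$.

For $v\in\mathbb R^r$, we have $\|Z_1v\|\ge K^{3/2}\|v\|$, because $N^{3/4}\gamma\ge K^2$. Also
$$
K^{-1/2}Z_2v=\Omega Hv-K^2\Omega^{-1}Hv+\Omega^{-1}\hat\Theta_{\mathcal N_j}'\tilde\Theta_{\mathcal N_j}v .
$$
The last two terms are $\lesssim K\|v\|$. By Lemmas 2 and 3, uniformly in $v$,
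$$
\|\Theta v\|\lesssim\|\Omega Hv\|+\|v\|\lesssim K^{-1/2}\|Z_2v\|+K\|v\|\lesssim K^{-1/2}\|Zv\| .
$$
So $L_i=\Theta_i(Z'Z)^{-1}Z'$ has the required properties.

*Part 2.* By Lemma 2, $ZZ'\preceq CT^{-1}\sum_{s\in\mathcal T_j}(g_sg_s'+p_sp_s')\preceq O_P(1)S$. Now use $g_t=Zf_t+p_t$ on $\mathcal T_3$.

*Part 3.* With sums over $s\in\mathcal T_j$, let
$$
\Xi_1=\frac1T\sum_s\tilde g_s\xi_s',\qquad \Xi_2=\frac1T\sum_s\Big(\xi_s\xi_s'-\sum_i\omega_iv_{is}v_{is}'\omega_i'\Big).
$$
Then $\|\Xi_1\|\lesssim\tau/\sqrt T$. The conditional mean of $\Xi_2$ has norm at most $C(KT)^{-1}\sum_{i,s}\|R_{is}+q_{is}\|^2\lesssim1/K$. Its conditional standard deviation is at most $C\tau^2/\sqrt T\le C/K$. So both matrices are $o_P(1)$.

The claims follow from $S\succeq I$ and the identities
$$
\hat S=S+S^{1/2}\Xi_1+\Xi_1'S^{1/2}+\Xi_2,\qquad \frac1T\sum_sg_sz_s'-\hat S=-I-\Xi_1'S^{1/2}-\Xi_2 .\qquad∎
$$

Fix $\theta\in[1/K,1]$ and let $\mathcal G=\{i\in\mathcal N_3:\|B_i\|\le\theta^{1/3}\}$. Call a sequence indexed by $i$ *negligible* if, on $\mathcal G$, it equals $\rho_i+b_i$ with
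$$
\Big(\sum_{i\in\mathcal G}\rho_i\Big)^2+\sum_{i\in\mathcal G}\rho_i^2\lesssim T^2\theta^2,\qquad \sum_{i\in\mathcal G}|b_i|\lesssim T\theta^{1/3}.
$$
Finite sums of negligible sequences are negligible. Lemma 3 gives two examples, in which the sums run over $t\in\mathcal T_3$.

- **(a)** Sums of terms obeying the bound on $\mathrm{rem}_{it}$ in (A.4) qualify as $b_i$. Their absolute values add up to $O_P(T\theta^{1/3}+T/\sqrt N)$.
- **(b)** Sums of terms of size $\lesssim\|R_{it}\|+1/N$ that are independent and centered given $\mathcal F$ qualify as $\rho_i$. Their total conditional variance is $O_P(T)$.

**Lemma 5.** *Let $W_{it}$ be uniformly bounded matrices determined by $\mathcal F$ and the main block. Then $\sum_{t\in\mathcal T_3}(\hat R^{1\prime}_{it}W_{it}\hat R^2_{it}-R_{it}'W_{it}R_{it})$ is negligible.*

*Proof.* Sums run over $i\in\mathcal G$, $s\in\mathcal T_j$ and $t\in\mathcal T_3$. Define
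$$
\bar L_i=\frac1T\sum_s\mathbb E[w_{is}\mid\mathcal F]z_s'\hat S^{-1},\qquad \eta_i=\hat L_i-\bar L_i,\qquad \bar R_{it}=\bar L_ig_t-\hat\Theta_i\hat f_t .
$$

*Step 1: the systematic part.* Put $\check q_{is}=q_{is}-L_ip_s$, so that $\mathbb E[w_{is}\mid\mathcal F]=L_ig_s+\check q_{is}$. By Lemma 4,
$$
\|(\bar L_i-L_i)S^{1/2}\|\lesssim\|L_i\|+\Big\|\frac1T\sum_s\check q_{is}(\tilde g_s+S^{-1/2}\xi_s)'\Big\| .
$$
Given $\mathcal F$, the last norm has second moment at most $C(1+\tau^2/T)\,T^{-1}\sum_s\|\check q_{is}\|^2$. By (A.5) and the definition of $\mathcal G$, $T^{-1}\sum_{i,s}\|\check q_{is}\|^2\lesssim\theta^{2/3}$. Hence
$$
\sum_i\|(\bar L_i-L_i)S^{1/2}\|^2\lesssim\theta^{2/3},\qquad \sum_i\|\bar L_i\|^2\lesssim1 .
$$
Since $\bar R_{it}-R_{it}=(\bar L_i-L_i)g_t+L_ip_t$, it follows that
$$
\sum_{i,t}\|\bar R_{it}-R_{it}\|^2\lesssim T\theta^{2/3},\qquad \sum_{i,t}\|\bar R_{it}\|^2\lesssim T .
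$$
By Cauchy–Schwarz, $b_i=\sum_t(\bar R^{1\prime}_{it}W_{it}\bar R^2_{it}-R_{it}'W_{it}R_{it})$ satisfies the required bound.

*Step 2: the fluctuation.* Condition on $\mathcal F$, the main block, $\mathcal N_1\times\mathcal T_1$ and $\mathcal N_2\times\mathcal T_2$. The variables $\eta_i^1,\eta_i^2,\xi^1_t,\xi^2_t$ are then centered. They depend on disjoint sets of cells, so they are mutually independent.

Lemma 4 gives $\mathbb E\|\eta_iS^{1/2}\|^2\lesssim T^{-2}\sum_s\|S^{-1/2}z_s\|^2\lesssim\tau^2/T$. Therefore
$$
\mathbb E\sum_t\|\eta_ig_t\|^2\lesssim\tau^2,\qquad \mathbb E\sum_i\|\bar L_i\xi_t\|^2\lesssim\tau^2 .\tag{A.6}
$$
Moreover, $\hat R_{it}-\bar R_{it}=\eta_ig_t+\bar L_i\xi_t+\eta_i\xi_t$. Its second moment $V_{it}$ satisfies
$$
V_{it}\lesssim\tau^2\|\tilde g_t\|^2/T+\tau^2\|\bar L_i\|^2+\tau^4/T .
$$
Since $\tau^4\le N\le MT$, we obtain $\max V_{it}\lesssim\tau^2$ and $\sum_{i,t}V_{it}^2\lesssim T\tau^4$.

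Let $X_{it}=\hat R^{1\prime}_{it}W_{it}\hat R^2_{it}-\bar R^{1\prime}_{it}W_{it}\bar R^2_{it}$ and $\rho_i=\sum_tX_{it}$. Each $X_{it}$ is centered, and
$$
\sum_{i,t}\mathbb EX_{it}^2\lesssim\sum_{i,t}\big(V^1_{it}V^2_{it}+\|\bar R^1_{it}\|^2V^2_{it}+\|\bar R^2_{it}\|^2V^1_{it}\big)\lesssim T\tau^4 .
$$

Let $X^{\rm row}_{it}=\mathbb E[X_{it}\mid\eta^1_i,\eta^2_i]$ and $X^{\rm col}_{it}=\mathbb E[X_{it}\mid\xi^1_t,\xi^2_t]$. By multilinearity, they are obtained from $X_{it}$ by setting the $\xi$'s, respectively the $\eta$'s, to zero. Cauchy–Schwarz and (A.6) give
$$
\sum_i\mathbb E\Big(\sum_tX^{\rm row}_{it}\Big)^2\lesssim T\tau^2+N\tau^4,\qquad \sum_t\mathbb E\Big(\sum_iX^{\rm col}_{it}\Big)^2\lesssim T\tau^4 .
$$

The remainders $X_{it}-X^{\rm row}_{it}-X^{\rm col}_{it}$ are uncorrelated with each other and with all row and column terms. So $\mathbb E(\sum_i\rho_i)^2$ and $\mathbb E\sum_i\rho_i^2$ are each bounded by the sum of the three quantities in the last two displays. That sum is $\lesssim T\tau^4=NT/K^2\le MT^2\theta^2$. ∎

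**Lemma 6.** *Suppose $s_i-s_i^0$ is negligible and $\max_{i\in\mathcal N_3}|s_i^0|\le\theta T/2$ w.p.a.1. Then*
$$
\sum_{i\in\mathcal N_3}[s_i]_{\theta T}=\sum_{i\in\mathcal N_3}s^0_i+O_P(T\theta^{1/3}).
$$

*Proof.* At most $\theta^{-2/3}\sum_i\|B_i\|^2$ units of $\mathcal N_3$ lie outside $\mathcal G$. Each contributes at most $2\theta T$ to the difference.

On $\mathcal G$, truncation is 1-Lipschitz, and it leaves $s_i^0+\rho_i$ unchanged when $|\rho_i|\le\theta T/2$. Thus
$$
\big|[s_i]_{\theta T}-s^0_i-\rho_i\big|\le|b_i|+2\rho_i^2/(\theta T).
$$
Summing over $\mathcal G$ gives the result. ∎

**Proof of Theorem 3.** Take $\theta=1/K$. By Lemma 5, replacing $\hat R^1$ and $\hat R^2$ by $R$ changes each coordinate of $\psi_i$ by a negligible sequence. After this replacement, (A.4) shows that the $t$th summand of $\psi_i$ is
$$
e_{it}\varepsilon_{it}+\hat e_{it}x_{it}'(\beta_0-\tilde\beta)+\big(\hat e_{it}\hat\varepsilon_{it}-e_{it}\varepsilon_{it}+e_{it}R^c_{it}\big)+\hat e_{it}\mathrm{rem}_{it}.
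$$
The last two terms are of types (b) and (a), respectively.

Let $s_i^0=\sum_{t\in\mathcal T_3}e_{it}\varepsilon_{it}+J_i(\beta_0-\tilde\beta)$. By Hoeffding's inequality, $\max_i\|s^0_i\|\lesssim\sqrt{T\log N}+T/N=o(\theta T)$. Applying Lemma 6 in each round gives
$$
\Big({\sum}^*J_i\Big)(\hat\beta-\beta_0)=\sum_{i,t}e_{it}\varepsilon_{it}+O_P(TK^{-1/3}).
$$
Finally, Lemma 3 gives $(NT)^{-1}\sum^*J_i=\Delta+O_P(N^{-1/2})$. ∎

**Lemma 7.** *The constants $m_0,c_1,c_2,C_2$ can be chosen so that the following holds when $m>m_0$. The choice $K=N^{1/16}$ satisfies the conditions of Theorem 3, $\theta\in[1/K,1]$, and w.p.a.1*
$$
\max_{i\in\mathcal N_3}|\check A_i-A_i|\le\theta T/4 .
$$

*Proof.* The definition of $m$ gives $\mu^2\ge T^{-1/m}$ and $m\le\log T$. Take $m_0\ge4M$ and $c_1\le1$. Then $\gamma\ge N^{-5/8}$, which proves the claim about $K$, and $n\le\log T$.

*Step 1: the proxies.* Apply (A.3) to the $B_i$ with $p=1/(4n)$, and sum over the groups. This gives
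$$
\max_{l,t}\big\|\mathbb E[\check x^l_t\mid\mathcal F]-\bar\Gamma f_t\big\|\lesssim n\sqrt{\log T}/N=o(\gamma N^{-1/4}).\tag{A.7}
$$
W.p.a.1 every group has at most $N/n$ units. Given $\mathcal F$, the $\check x^l_t$ with $t\in\mathcal T_1\cup\mathcal T_3$ are then independent, and their centered versions have $L^6$ norm at most $C\sqrt{n/N}$.

Put $D_0=(\gamma^2I+\bar\Gamma\,T^{-1}\sum_{s\in\mathcal T_1}f_sf_s'\,\bar\Gamma')^{-1/2}$. Lemma 2 and the rank condition give
$$
(M^2+1)^{-1}I\preceq\bar\Gamma'D_0^2\bar\Gamma\preceq9MI,\qquad \|D_0\|_{\rm op}\le1/\gamma .
$$
By (A.7) and Chebyshev's inequality,
$$
\|D_0D^{-2}D_0-I\|\lesssim N^{-1/4}+(1+n/\mu^2)/\sqrt T=o(1).
$$
Thus w.p.a.1, $\|D\|_{\rm op}\le2/\gamma$ and $(4M^2)^{-1}I\preceq\bar\Gamma'D^2\bar\Gamma\preceq18MI$.

Let $f_t^\circ=D\bar\Gamma f_t$. Then $\lambda_i'f_t=\alpha_i'f_t^\circ$ for some $\alpha_i$ with $\|\alpha_i\|\le2M^2$. Also $|\beta'x+\alpha'f_t^\circ|\le10M^4$ whenever $\|\beta\|,\|x\|\le M$ and $\|\alpha\|\le2M^2$.

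*Step 2: uniform convergence of the criterion.* Condition on $\mathcal F$ and $D$; the latter uses no data from $\mathcal T_3$. Define
$$
Q_i(\alpha)=\frac1T\sum_{t\in\mathcal T_3}\mathbb E\big[\Psi(\beta_0'x_{it}+\alpha'f^\circ_t)-y_{it}\alpha'f^\circ_t\big].
$$
By Bernstein's theorem for analytic functions, $\Psi_n$ and $G_n$ have uniform errors at most $Ce^{-c_0n}$ for some $c_0>0$. They are bounded on a fixed interval, so the absolute values of their coefficients sum to at most $C^n$.

Given $x_{it}$, the factors in each product defining $\Psi_{n,t}$ are independent. Hence (A.7) and Lemma 3 give, w.p.a.1 and for all $i$ and all $\|\alpha\|\le2M^2$,
$$
|\mathbb E\hat Q_i(\alpha)-Q_i(\alpha)|\le Ce^{-c_0n}+C^nN^{-1/4}.
$$

For fixed $\alpha$ in the cube $[-2M^2,2M^2]^k$, each summand of $\hat Q_i$ has $L^6$ norm at most $\{C(1+\sqrt n/\mu)\}^n$. The summands are independent over $t$. So the Marcinkiewicz–Zygmund inequality bounds the $L^6$ norm of $\hat Q_i(\alpha)-\mathbb E\hat Q_i(\alpha)$ by $CT^{-1/2}$ times this quantity.

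That difference is a polynomial of degree at most $n$ in $\alpha$. By Lagrange interpolation, its supremum on the cube is at most $C^n$ times its maximum on an equispaced grid of $(n+1)^k$ points. A union bound over $i$ then gives
$$
\max_i\sup_\alpha|\hat Q_i(\alpha)-\mathbb E\hat Q_i(\alpha)|\lesssim N^{1/6}T^{-1/2}\{C(1+\sqrt n/\mu)\}^n .
$$

Since $n\le\min\{c_1m,\log T\}$, the logarithm of $\{C(1+\sqrt n/\mu)\}^n$ is at most $C'c_1\log T$. Choose $c_1$ so that this factor is at most $N^{1/8}$. Then w.p.a.1,
$$
\max_i\sup_{\|\alpha\|\le2M^2}|\hat Q_i(\alpha)-Q_i(\alpha)|\le\epsilon_N:=C(e^{-c_0n}+N^{-1/8}).
$$
The same argument bounds $|T^{-1}\sum_{t\in\mathcal T_3}\{G_{n,t}(\tilde\beta'x^{(\iota)},\alpha)-G(\beta_0'x^{(\iota)}+\alpha'f_t^\circ)\}|$ by $\epsilon_N$, uniformly in $\alpha$.

*Step 3: conclusion.* The gradient of $Q_i$ vanishes at $\alpha_i$. By strong convexity of $\Psi$,
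$$
\frac cT\sum_{t\in\mathcal T_3}(\hat\alpha_i'f_t^\circ-\lambda_i'f_t)^2\le Q_i(\hat\alpha_i)-Q_i(\alpha_i)\le2\epsilon_N .
$$
Hence $\max_i|\check A_i-A_i|\le CT\sqrt{\epsilon_N}$.

Because $n\ge c_1m-1$ and $m\le M\log N$, this is at most $TC_2e^{-c_2m}/4$ for suitable $c_2\le1/(16M)$ and $C_2\ge1$. These choices also give $\theta\ge1/K$. Finally, enlarge $m_0$ so that $n\ge2$ and $\theta\le1$. ∎

**Proof of Theorem 2.** By passing to subsequences, the cases $m>m_0$ and $m\le m_0$ can be treated separately.

*Case $m>m_0$.* Theorem 3 gives $\|\hat\beta-\beta_0\|\lesssim1/N$. Up to a term obeying the bound on $\mathrm{rem}_{it}$,
$$
\delta(\beta_0,\lambda_i'f_t)=\delta(\beta_0,\hat c_{it})+\delta^c_{it}R^c_{it}+\tfrac12\delta^{cc}_{it}(R^c_{it})^2 .
$$
Combine this with (A.4), Lemma 5 and examples (a) and (b). It follows that $\chi_i-A_i-\chi^0_i$ is negligible, where
$$
\chi_i^0=\sum_{t\in\mathcal T_3}\big\{\delta^c_{0,it}\varepsilon_{it}+\delta(\hat\beta,\hat c_{it})-\delta(\beta_0,\hat c_{it})-\delta^c_{it}x_{it}'(\hat\beta-\beta_0)\big\}.
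$$
As before, $\max_i|\chi^0_i|\lesssim\sqrt{T\log N}+T/N=o(\theta T)$.

By Lemma 7, we may apply Lemma 6 with $s_i=\chi_i-\check A_i$ and $s^0_i=\chi_i^0+A_i-\check A_i$. This gives
$$
NT(\hat\delta-\bar\delta_0)={\sum}^*\chi_i^0+O_P(T\theta^{1/3}).
$$
Since $\sum_{i,t}\|R_{it}\|\lesssim T\sqrt N$, linearizing in $\hat\beta$ yields
$$
{\sum}^*\chi_i^0=\sum_{i,t}\delta^c_{0,it}\varepsilon_{it}+NT\,d'(\hat\beta-\beta_0)+O_P(T/\sqrt N).
$$
Substituting Theorem 3 proves the expansion with $c=c_2/3$.

*Case $m\le m_0$.* Use the same expansions without corrections or truncation. The quadratic and remainder terms now sum to $O_P(T)$ by Lemma 3, which does not use the rank condition. So $\hat\beta-\beta_0$ and $\hat\delta-\bar\delta_0$ are $O_P(1/N)$. So is $(NT)^{-1}\sum\zeta_{it}$, and the expansion holds because $m$ is bounded.

*The variance.* Since $\mathbb E[\varepsilon_{it}^2\mid x_{it}]\ge c$ and $\mathbb Ee_{it}=0$,
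$$
\sigma^2\ge c\Big\{\frac1{NT}\sum_{i,t}(\delta^c_{0,it})^2+d'\Delta^{-1}d\Big\}.
$$
Also $\delta^\beta=G'(\beta'x^{(0)}+c)(x^{(1)}-x^{(0)})+\delta^cx^{(1)}$. Hence $\|d\|\ge c-C(NT)^{-1}\sum|\delta^c_{0,it}|$, and the two terms in braces cannot both be small.

To estimate $\sigma^2$, let $\hat\Delta=(NT)^{-1}\sum^*J_i$. Let $\hat d$ be the average of $\delta^\beta(\tilde\beta,\hat c_{it})-\delta^c_{it}x_{it}$ over all main blocks. Let $\hat\sigma^2$ be the corresponding average of $(\delta^c_{it}+\hat d'\hat\Delta^{-1}\hat e_{it})^2u_{it}^2$.

By Lemma 3, the substituted quantities are bounded w.p.a.1 and have vanishing average squared errors. The law of large numbers then gives $\hat\sigma^2-\sigma^2=o_P(1)$. ∎

### A.3 Proofs of the Corollaries

**Proof of Corollary 1.** The stated condition is equivalent to $m\to\infty$. If it holds, Theorem 2 and Lyapunov's theorem give standard inference with $\tilde s=\hat\sigma/\sqrt{NT}$.

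Otherwise $m$ is bounded along a subsequence. The priors of Section A.1 then generate laws at vanishing total variation distance, and $\delta_1-\delta_0\ge c/N$ in (A.2).

Suppose standard inference is possible. Its defining limits are uniform over $\mathcal P(\gamma)$, so they also hold under both priors. Consider the event $\{\tilde\delta\le(\delta_0+\delta_1)/2\}$.

- Under prior 1, its probability is at most $P(\tilde\delta\le\bar\delta_0)+o(1)=1/2+o(1)$.
- Under prior 0, we have $\tilde s\le C/N$ w.p.a.1. So its probability is at least $\Phi(c')-o(1)$ for some $c'>0$, where $\Phi$ is the standard normal distribution function.

This contradicts the vanishing distance. ∎

**Proof of Corollary 2.** In part 1, $m$ is bounded. In part 2, $m=o(\log N)$. Both claims follow from Theorems 1 and 2.

In part 3, $m\le\log T/\log(1/c_a)$. For small $c_a$, the bound in Theorem 1 is then of larger order than $(NT)^{-1/2}$.

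In part 4, $m\ge\log N/\log(e+M)$. The remainder in Theorem 2 is therefore $o_P((NT)^{-1/2})$ whenever $a<1+2c/\log(e+M)$. ∎
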